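\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{colback=blue!5,colframe=black,boxrule=0.5pt,arc=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Exact Functional ANOVA\\ Decomposition for Categorical Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized functional ANOVA splits a function of dependent inputs into hierarchically orthogonal main effects and interactions. For categorical inputs with arbitrary support, the main theorem of Ferrere, Bousquet, Gamboa, Loubes and Mur\'e expresses such a decomposition in an explicit family of contrasts divided by marginal probabilities. We prove this theorem in about a dozen lines, with no auxiliary lemma and no assumption on the distribution. The components are obtained by orthogonal projection, and one inner product, computed in two ways, expands them in the family. The proof also identifies each coefficient as a value of the component times a marginal probability. It does not use the orthogonality of the individual generators, on which the original argument rests and which we show to hold for all generators only under full support.
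\end{abstract}

\section{Introduction}

Functional ANOVA explains a model by writing it as a sum of terms, one for each group of input variables. It goes back to \citet{hoeffding} for independent inputs. For dependent inputs, \citet{stone}, \citet{huang} and \citet{hooker} require each term to be orthogonal to the functions of any smaller group of its variables. Existence and uniqueness under weaker assumptions on the dependence were then studied by \citet{chastaing} and \citet{idrissi}. On the computational side, \citet{lengerich} obtain the decomposition of a piecewise constant model by moving weighted means from higher to lower orders.

Recent work describes the components through explicit generators. \citet{boolean} divide the parity functions by marginal probabilities, and obtain a representation theorem for fully supported distributions on the Boolean cube. \citet[Theorem~3.2]{source} state such a representation for categorical inputs with \emph{any} support. This is the theorem considered here. A continuous analogue is given by \citet{continuous} for densities bounded above and away from zero on a box, an assumption that excludes incomplete supports.

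The only argument we know for the categorical theorem is the original one, which consists of three lemmas. Two of them address the spanning property, through univariate contrasts, tensor products and a reweighting operator. The third computes inner products of generators by analysing their common support, in order to show that each generator is hierarchically orthogonal. This last property fails on incomplete supports (Remark~\ref{rem:gaps}), so a proof for all supports has to take another route.

\paragraph{Our contributions.}
We start from the components and show that they are combinations of the generators. Orthogonality then holds by construction, and spanning is a consequence. The whole proof is Appendix~\ref{app:main}. It covers every support, relies only on orthogonal projection in finite dimension, and gives the formula $c_A^{(\z)}=p_A(\z)f_A(\z)$ for the coefficients. As a complement, which the proof does not use, we determine when an arbitrary solution of the associated linear system may replace these coefficients.

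The projection step is classical: the spaces are those of \citet{stone} and \citet{huang}, and the same recursion is used by \citet{idrissi}. The expansion step is related to two known facts. One is that hierarchical orthogonality amounts to the vanishing of the line sums of $p_Af_A$ (\citealp[Lemma~4.1]{hooker}; see \citealp{lengerich}, for the discrete form). The other, standard in effect coding and for contingency tables, is that products of contrasts span the tables with zero line sums. We invoke neither fact, since a single test function does the work of both. Our contribution is this shortcut together with the reversed order of the argument.

\section{Background}

\paragraph{Notations.}
Let $[d]\coloneqq\{1,\dots,d\}$ and let $\X$ be a random vector with values in
\[
E\coloneqq\prod_{i=1}^d\{0,\dots,N_i-1\},\qquad N_i\ge1 .
\]
We write $p$ for its probability mass function, $\mathcal X\coloneqq\{\x\in E:p(\x)>0\}$ for its support, and $p_A$ for the mass function of $\X_A\coloneqq(\X_i)_{i\in A}$, with $p_\emptyset=1$. The real functions on $\mathcal X$ form a finite-dimensional Euclidean space $L^2$ with inner product $\langle f,g\rangle\coloneqq\mathbb E[f(\X)g(\X)]$. Those that depend only on $\x_A$ form the subspace $L^2_A$, and for them we write $g(\x)$ or $g(\x_A)$ interchangeably. Empty sums equal $0$ and empty products equal $1$.

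\paragraph{Generalized functional ANOVA \citep{hooker}.}
An \emph{ANOVA decomposition} of $f\in L^2$ is a collection of functions $f_A\in L^2_A$, $A\subseteq[d]$, with
\begin{equation}\label{eq:anova}
f=\sum_{A\subseteq[d]}f_A
\end{equation}
that satisfies the \emph{hierarchical orthogonality condition}
\begin{equation}\label{eq:orth}
\langle f_A,g\rangle=0\qquad\text{for all }B\subsetneq A\text{ and all }g\in L^2_B .
\end{equation}
Let $H_A$ be the orthogonal complement of $\sum_{B\subsetneq A}L^2_B$ in $L^2_A$. Thus $H_\emptyset$ consists of the constants, and \eqref{eq:orth} says that $f_A\in H_A$.

\section{Main Theoretical Contribution}

We keep the notation of \citet{source}. For $A\subseteq[d]$, set
\[
E_{A^-}\coloneqq\prod_{i\in A}\{0,\dots,N_i-2\},\qquad
\mathcal I\coloneqq\{(A,\z):A\subseteq[d],\ \z\in E_{A^-}\},
\]
where $E_{\emptyset^-}$ contains only the empty tuple.

\subsection{Closed-Form Representation}

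\begin{definition}[Inverse likelihood mechanism, \citealp{source}]
The family $\mathcal F$ consists of the \emph{generators}
\begin{equation}\label{eq:phi}
\phi_A^{(\z)}(\x)\coloneqq\frac{1}{p_A(\x_A)}\prod_{i\in A}\bigl(\ind{\x_i=\z_i}-\ind{\x_i=N_i-1}\bigr),
\qquad \x\in\mathcal X,
\end{equation}
indexed by $(A,\z)\in\mathcal I$.
\end{definition}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
For every distribution $p$ on $E$ and every $f\in L^2$, there are coefficients $c_A^{(\z)}(f)$, solving the linear system \eqref{eq:system} of Section~\ref{sec:linear}, such that
\begin{equation}\label{eq:expansion}
f=\sum_{(A,\z)\in\mathcal I}c_A^{(\z)}(f)\,\phi_A^{(\z)}
\end{equation}
and such that the blocks
\begin{equation}\label{eq:block}
f_A=\sum_{\z\in E_{A^-}}c_A^{(\z)}(f)\,\phi_A^{(\z)}
\end{equation}
satisfy \eqref{eq:anova} and \eqref{eq:orth}. Moreover, every ANOVA decomposition $(f_A)_{A\subseteq[d]}$ of $f$ arises in this way, with
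\begin{equation}\label{eq:coef}
c_A^{(\z)}(f)=\mathbb E\bigl[f_A(\X_A)\,\ind{\X_A=\z}\bigr].
\end{equation}
\end{theorem}
\end{tcolorbox}

The first sentence is Theorem~3.2 of \citet{source}, and the second comes with our proof at no extra cost. The coefficient \eqref{eq:coef} equals $p_A(\z)f_A(\z)$ when $p_A(\z)>0$, and is zero otherwise.

The idea is to fix $\x$ and read \eqref{eq:phi} as a function of its \emph{index} $\z$. This function is the normalized point mass $\ind{\z=\x_A}/p_A(\x_A)$ plus terms that involve fewer coordinates of $\z$. A component $f_A$ is orthogonal to those terms, so pairing it with this function evaluates it at $\x$. The resulting identity is \eqref{eq:block}.

\subsection{From the Representation to Uniqueness}

Under full support, a dimension count recovers the uniqueness statement of \citet[Corollary~3.4]{source}. It also gives their orthogonality lemma, with no further computation.

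\begin{corollary}\label{cor:full}
If $\mathcal X=E$, then $\mathcal F$ is a basis of $L^2$, every $f\in L^2$ has a unique ANOVA decomposition, and $\phi_A^{(\z)}\in H_A$ for all $(A,\z)\in\mathcal I$.
\end{corollary}

\subsection{Linear Formulation}\label{sec:linear}

\begin{definition}
Let $\Gamma$ be the Gram matrix of $\mathcal F$, with entries $\langle\phi_A^{(\z)},\phi_B^{(\z')}\rangle$, and let $\bm\mu(f)$ be the vector with entries $\langle f,\phi_A^{(\z)}\rangle$. The linear system associated with $f$ is
\begin{equation}\label{eq:system}
\Gamma\,\bm c=\bm\mu(f),\qquad \bm c\in\mathbb R^{\mathcal I}.
\end{equation}
\end{definition}

Like the original statement, Theorem~\ref{thm:main} asserts that suitable coefficients exist. One may ask whether \emph{every} solution of \eqref{eq:system} is suitable. This stronger reading is true under full support and false in all other cases.

\begin{proposition}\label{prop:sharp}
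For any fixed $f\in L^2$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal X=E$;
\item[(ii)] $\phi_A^{(\z)}\in H_A$ for all $(A,\z)\in\mathcal I$;
\item[(iii)] the blocks of every solution of \eqref{eq:system} satisfy \eqref{eq:anova} and \eqref{eq:orth}.
\end{enumerate}
\end{proposition}

\begin{remark}[The original argument]\label{rem:gaps}
Two steps in Appendix~A.1 of \citet{source} do not hold as written.
Their Lemma~A.3 asserts, for any support, that $\phi_A^{(\z)}\perp\phi_B^{(\z')}$ whenever $B\subsetneq A$. On their own example $\mathcal X=\{(0,0),(0,1),(1,0)\}\subset\{0,1\}^2$, however,
\[
\bigl\langle\phi_{\{1,2\}}^{(0,0)},1\bigr\rangle=1-1-1=-1 .
\]
Also, the proof of their Lemma~A.2 uses that division by $p_A$ preserves the span of the numerators in block $A$. For one binary variable with $p(0)\ne p(1)$ and both masses positive, the vectors $(1,-1)$ and $(1/p(0),-1/p(1))$ are not proportional. Theorem~\ref{thm:main} shows that their spanning claim and their main theorem are nevertheless correct.
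\end{remark}

\section{Computing the Decomposition}

\paragraph{Projection-based construction.}
The proof is constructive. Start with $g_{[d]}=f$ and $g_A=0$ for all other $A$, and visit the subsets by decreasing size. At $A$, project $g_A$ onto $\sum_{i\in A}L^2_{A\setminus\{i\}}$ and keep the residual as $f_A$. Write the projection as $\sum_{i\in A}u_i$ with $u_i\in L^2_{A\setminus\{i\}}$, and add each $u_i$ to $g_{A\setminus\{i\}}$. This is the cascade of \citet{lengerich}, with an exact projection in place of repeated centering. Formula \eqref{eq:coef} then gives a suitable solution of \eqref{eq:system} without forming $\Gamma$.

\paragraph{Example.}
Let $\X$ be uniform on the six off-diagonal cells of $\{0,1,2\}^2$. Let $f$ equal $1$ at $(0,1),(1,2),(2,0)$ and $-1$ at the other three cells. Its row and column sums vanish, so $f\in H_{\{1,2\}}$, and \eqref{eq:coef} gives
\[
f=\tfrac16\,\phi_{\{1,2\}}^{(0,1)}-\tfrac16\,\phi_{\{1,2\}}^{(1,0)},
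\qquad\text{that is,}\qquad
\begin{pmatrix}\cdot&1&-1\\-1&\cdot&1\\1&-1&\cdot\end{pmatrix}
=\begin{pmatrix}\cdot&1&-1\\0&\cdot&0\\0&-1&\cdot\end{pmatrix}
-\begin{pmatrix}\cdot&0&0\\1&\cdot&-1\\-1&0&\cdot\end{pmatrix}.
\]
Each of the four generators $\phi_{\{1,2\}}^{(\z)}$ has mean $-1$ or $-2$, so none lies in $H_{\{1,2\}}$. The block is hierarchically orthogonal through cancellation between generators. Since there are only five generators of lower order and $\dim L^2=6$, every basis extracted from $\mathcal F$ contains a generator that violates \eqref{eq:orth}.

\section{Discussion}

\paragraph{Conclusion.}
The closed-form ANOVA representation for categorical inputs follows from orthogonal projection and the expansion of one product. The same argument applies to complete and incomplete supports, and it shows that the coefficients are the probability-weighted values of the components.

\paragraph{Limitations \& Future Work.}
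Formula \eqref{eq:coef} expresses the coefficients through the components, which still have to be computed, and we claim no gain in complexity. On an incomplete support the decomposition need not be unique. The example also shows that selecting generators by rank alone, as in Algorithm~1 of \citet{source}, does not guarantee \eqref{eq:orth}. An efficient selection rule that does guarantee it would be useful for sparse data.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Orthogonal projection in finite dimension gives $L^2_A=H_A+\sum_{B\subsetneq A}L^2_B$, hence $L^2_A=\sum_{B\subseteq A}H_B$ by induction on $|A|$. Taking $A=[d]$ shows that $f$ has an ANOVA decomposition. Let $(f_A)_{A\subseteq[d]}$ be any such decomposition, and define the coefficients by \eqref{eq:coef}.

Fix $A\subseteq[d]$ and $\x\in\mathcal X$, and consider the function
\[
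k(\y)\coloneqq\frac{1}{p_A(\x_A)}\prod_{i\in A}\bigl(\ind{\x_i=\y_i}-\ind{\x_i=N_i-1}\bigr),\qquad \y\in\mathcal X .
\]
Expanding the product gives $\ind{\y_A=\x_A}/p_A(\x_A)$ plus terms that each depend only on $\y_B$ for some $B\subsetneq A$. These terms are orthogonal to $f_A$, so
\[
\langle f_A,k\rangle=f_A(\x_A).
\]
On the other hand, $k(\y)=0$ if $\y_i=N_i-1$ for some $i\in A$, and otherwise $\y_A\in E_{A^-}$ and $k(\y)=\phi_A^{(\y_A)}(\x)$. Grouping the points $\y$ by the value $\z=\y_A$ therefore gives
\[
\langle f_A,k\rangle=\sum_{\z\in E_{A^-}}c_A^{(\z)}(f)\,\phi_A^{(\z)}(\x).
\]
This proves \eqref{eq:block}. Summing over $A$ gives \eqref{eq:expansion}, and taking the inner product of \eqref{eq:expansion} with each generator gives \eqref{eq:system}. \qed

\subsection{Proof of Corollary~\ref{cor:full}}

By Theorem~\ref{thm:main}, $\mathcal F$ spans $L^2$. It has $\sum_{A\subseteq[d]}\prod_{i\in A}(N_i-1)=\prod_{i=1}^dN_i=\dim L^2$ members, so it is a basis. The coefficients in \eqref{eq:expansion} are thus unique. Every ANOVA decomposition of $f$ consists of their blocks, so it is unique too. Finally, the only expansion of $f=\phi_A^{(\z)}$ has block $f_A=\phi_A^{(\z)}$, and this block lies in $H_A$ by the theorem. \qed

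\subsection{Proof of Proposition~\ref{prop:sharp}}

The system \eqref{eq:system} says that $f-\sum_{(A,\z)}c_A^{(\z)}\phi_A^{(\z)}$ is orthogonal to $\mathcal F$. Since $\mathcal F$ spans $L^2$, its solutions are exactly the coefficient vectors of the expansions \eqref{eq:expansion}. Hence (ii) implies (iii). Corollary~\ref{cor:full} shows that (i) implies (ii).

\emph{(iii) implies (ii).} Fix $(A,\z)\in\mathcal I$ and let $\bm e\in\mathbb R^{\mathcal I}$ be the corresponding unit vector. Let $\bm c$ and $\bm c'$ be coefficients given by Theorem~\ref{thm:main} for $f$ and $\phi_A^{(\z)}$ respectively. Then $\bm c-\bm c'+\bm e$ is the coefficient vector of an expansion of $f$, so its $A$-block lies in $H_A$ by (iii). The $A$-blocks of $\bm c$ and $\bm c'$ also lie in $H_A$. So does the $A$-block of $\bm e$, by linearity, and this block is $\phi_A^{(\z)}$.

\emph{(ii) implies (i).} Call two points of $E$ adjacent if they differ in exactly one coordinate $i$ and one of them takes the value $N_i-1$ there. This graph is connected, because every point is joined by a path to $(N_1-1,\dots,N_d-1)$. If $\mathcal X\ne E$, there are therefore adjacent points $\x\in\mathcal X$ and $\x'\notin\mathcal X$, differing in some coordinate $i$. Let $A\coloneqq\{j:N_j\ge2\}$, which contains $i$, and let $B\coloneqq A\setminus\{i\}$. Choose $\z\in E_{A^-}$ with $\x_j,\x'_j\in\{\z_j,N_j-1\}$ for all $j\in A$.

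The coordinates outside $A$ are constant on $E$. Hence $\x$ and $\x'$ are the only points of $E$ that agree with $\x$ on $B$ and at which the product in \eqref{eq:phi} is nonzero. Only $\x$ lies in $\mathcal X$, and $p_A(\x_A)=p(\x)$, so
\[
\mathbb E\bigl[\phi_A^{(\z)}(\X)\,\ind{\X_B=\x_B}\bigr]=p(\x)\,\phi_A^{(\z)}(\x)=\pm1 .
\]
Thus $\phi_A^{(\z)}\notin H_A$, contrary to (ii). \qed

\end{document}
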